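# Asymptotically optimal ratio bounds for approximating MAPs in belief networks without evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdelbar and Hedetniemi proved that approximating *maximum a posteriori* (MAP) assignments within a constant ratio is NP-hard, even for binary belief networks with no evidence and with in-degree and out-degree two. We ask for the best ratio that polynomial time allows. Consider networks with no evidence, $n$ nodes of $q$ values each, in-degree at most $k$ and out-degree at most $D$, where $2\le k\le D$. Write the threshold ratio as $(qe^{-\alpha})^n$. Assuming $\mathrm P\ne\mathrm{NP}$, we determine $\alpha$ within a factor $4k$ for all parameters, and we find its exact asymptotics in two regimes: $\alpha\sim-\ln(1-q^{-k})/D$ as $D\to\infty$, and $\alpha\sim kq^{-k}/D$ as $q\to\infty$. For binary networks with $k=D=2$, the base $qe^{-\alpha}$ lies between the golden ratio and $13^{1/4}<1.899$. The algorithms are deterministic. The hardness holds even when all conditional probabilities are at least a positive constant, which depends on the base being excluded.

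*Keywords:* Bayesian belief networks; Most probable explanation; Approximation threshold; Bounded degree; Complexity

## 1. Introduction

The MAP problem on a Bayesian belief network [12] asks for a most probable assignment to all of its variables. Shimony [16] proved it NP-hard. Abdelbar and Hedetniemi [1] then proved that approximating it within any constant ratio is NP-hard. Their theorem needs no evidence and applies to binary networks with in-degree and out-degree two. They also excluded certain polynomial ratios.

Larger ratios have since been excluded in related settings. If evidence is allowed, no ratio is attainable, since one may observe the output of a circuit; see Park and Darwiche [11, Corollary 3]. Li, Shekhovtsov and Huber [10] exclude all ratios $e^{\mathrm{poly}(n)}$ for undirected models. The ratio $2^{s^\varepsilon}$, for input size $s$ and $\varepsilon<1$, was excluded by de Campos [4] for partial MAP on trees with unbounded domains, and by Conaty, Mauá and de Campos [3] for sum-product networks without evidence. Kwisthout [9] relates several notions of approximation to treewidth.

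Belief networks without evidence, the setting of [1], do admit a finite ratio: on $n$ nodes with $q$ values each, a greedy pass achieves $q^n$. In the other direction, hanging many penalty nodes from a binary tree of copies in the construction of [1] excludes $c^n$ for $c<\sqrt2$. We regard that extension as implicit in [1]. The remaining question is therefore the base of the exponential, and we know of no earlier work that addresses it.

We show, assuming $\mathrm P\ne \mathrm{NP}$, how this base depends on the degrees. For the binary degree-two networks of [1], we raise the lower bound to the golden ratio and reduce the upper bound from $2$ to $13^{1/4}$. For in-degree $k$ and out-degree $D\ge k$, we give two reductions and algorithms that match them, one pair as $D\to\infty$ and the other as $q\to\infty$. For example, on binary networks with two parents per node the optimal base is $2\cdot(3/4)^{1/D+O(1/D^2)}$.

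Several ingredients are borrowed. Penalty nodes come from [1,16]. One reduction uses a maximum-entropy source with bounded runs, in the manner of Shannon [15]. The algorithms use the method of pessimistic estimators [13], and the first is modelled on Finner's generalization of Hölder's inequality [6]. An advantage of order $1/D$ over a trivial algorithm was obtained by Håstad [7] for bounded-occurrence constraint satisfaction.

## 2. Bayesian belief networks

A belief network is a directed acyclic graph on $n$ nodes, each taking values in $\{0,\dots,q-1\}$. Each node $v$ has an explicit table of rational probabilities for its value, given the values of its parents. For a full assignment $x$, let $P_v(x)$ be the entry that $x$ selects in the table of $v$. Then
$$P(x)=\prod_v P_v(x).$$
Throughout, the evidence is empty, and $\mathrm{OPT}=\max_xP(x)$. An algorithm has *ratio bound* $\rho$ if its output satisfies $\mathrm{OPT}/P(x)\le\rho$.

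Once the parents of a node are assigned, a *greedy* choice gives the node a most probable value. Greedy choices in topological order yield $P(x)\ge q^{-n}$.

Let $\mathcal N(q,k,D)$ be the class of networks with in-degree at most $k$ and out-degree at most $D$. If $k=1$ or $D=1$, the networks are singly connected and the problem is polynomial [12]. From now on, $q\ge2$ and $2\le k\le D$.

A *penalty node* is $0$ with probability one when all its parents are $0$, and is uniformly distributed otherwise.

## 3. Complexity of approximating MAP explanations

Let $\beta(q,k,D)$ be the infimum of the numbers $c$ for which some polynomial-time algorithm has ratio bound $c^n$ on $\mathcal N(q,k,D)$. Put
$$\alpha=\ln\frac{q}{\beta(q,k,D)},\qquad \gamma=-\ln(1-q^{-k}).$$

**Theorem 1.** *Assume $\mathrm P\neq\mathrm{NP}$, and let $q\ge2$ and $2\le k\le D$.*

*(a) For all such parameters, $\dfrac{q^{-k}}{2(D+1)}\le\alpha\le\dfrac{k\gamma}{D}$.*

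*(b) For fixed $q$ and $k$, $\alpha=\gamma/D+O(D^{-2})$ as $D\to\infty$.*

*(c) For fixed $k$ and $D$, $\alpha=(1+O(1/q))\,kq^{-k}/D$ as $q\to\infty$.*

*(d) $(1+\sqrt5)/2\le\beta(2,2,2)\le13^{1/4}$.*

Since $\gamma\le\frac43q^{-k}$, the bounds in (a) differ by a factor of at most $4k$. This section proves the hardness half of the theorem, and Sections 4 and 5 give the algorithms.

Let $\lambda>1$ be the solution of
$$(q-1)(\lambda^{-1}+\dots+\lambda^{-k})=1. \tag{1}$$
Define
$$b_1=q\,(\lambda/q)^{k/D},\qquad b_2=q\exp\Big(-\frac{\gamma+k\ln q/(D-k)}{D+1}\Big),$$
the latter only when $D>k$.

**Theorem 2.** *Let $b$ be $b_1$ or $b_2$, and let $1\le c<b$. There is a $\delta>0$ such that approximating MAP with ratio bound $c^n$ is NP-hard on the networks in $\mathcal N(q,k,D)$ whose table entries are all at least $\delta$.*

### 3.1. Definition of GAP-TESTS

An instance of GAP-TESTS$(\eta,C)$ is a list of $m$ tests on Boolean variables. Each test is a predicate of at most $C$ variables, and each variable occurs in at least one and at most $C$ tests. The task is to distinguish *satisfiable* instances, in which some assignment passes every test, from instances in which no assignment passes more than $\eta m$ tests.

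For every $\eta>0$ there is a $C$ for which this problem is NP-hard. This is the bounded-degree form of the PCP theorem [2] with parallel repetition [14]; see Feige [5, Section 2]. To obtain our formulation, take the repeated clause–variable game, with one variable for each answer bit and one test for each pair of questions that can be asked together.

### 3.2. Amplifiers

**Definition 3.** An *$(N,W)$-amplifier* is an acyclic graph with one root and $N$ other nodes, with in-degree at most $k$ and out-degree at most $D$, together with rational tables for the $N$ other nodes, such that:

- if the root is $0$, the all-zero assignment has conditional probability $1$;
- if the root is $1$, every assignment has conditional probability at most $1/W$.

**Lemma 4.** *For $b=b_1$, and for $b=b_2$ when $D>k$, there is a sequence of amplifiers with $N\to\infty$ and $\liminf W^{1/N}\ge b$.*

**Proof.** *The case $b=b_1$.* Let $L=jk$. Take a root $y_0$ and nodes $y_1,\dots,y_L$, where the parents of $y_i$ are the preceding $\min(i,k)$ nodes. Split $y_1,\dots,y_L$ into $j$ consecutive blocks of length $k$. For each block add $D-k$ penalty nodes whose parents are the nodes of that block. The degree bounds hold, and $N=jD$.

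Call a word *admissible* if it does not contain $k$ consecutive zeros. If all parents of $y_i$ are $0$, let $y_i$ be $0$. Otherwise, let $z<k$ be the number of zeros at the end of its list of parent values. Give the value $a$ a probability proportional to the number of words $y_{i+1}\cdots y_L$ for which $0^za\,y_{i+1}\cdots y_L$ is admissible.

If $y_0=0$, every node is $0$. If $y_0=1$, the probabilities along an admissible word telescope, so $y_1\cdots y_L$ is uniform on the admissible words. No block of such a word is zero, so all penalty nodes are uniform.

Let $e_i$ count the admissible words of length $i$ that end in a nonzero symbol, with $e_0=1$. We have $e_i\ge1$ always, and $e_i=(q-1)(e_{i-1}+\dots+e_{i-k})$ for $i\ge k$. By (1) and induction, $e_i\ge\lambda^{i-k}$. We may therefore take $W=\lambda^{L-k}q^{j(D-k)}$, and then $W^{1/N}\to b_1$.

*The case $b=b_2$.* Let $r=\lfloor(D-1)/k\rfloor$, so that $r\ge(D-k)/k$. Take a path $y_0\to y_1\to\dots\to y_j$ in which each node copies its parent. To each $y_i$ with $i\ge1$ attach $r$ groups.

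A group has nodes $z_1,\dots,z_k$, where the parents of $z_l$ are $y_i,z_1,\dots,z_{l-1}$. If $y_i=0$, the whole group is $0$. Otherwise the group is uniform on the $q^k-1$ nonzero vectors; the chain rule gives the tables. For each group add $D-k+1$ penalty nodes with parents $z_1,\dots,z_k$.

The out-degree of $y_i$ is at most $1+rk\le D$, and that of $z_l$ is at most $(k-1)+(D-k+1)=D$. We have $N=j(1+r(D+1))$ and may take $W=(q^{D+1}e^{-\gamma})^{jr}$. Hence
$$\ln q-\frac{\ln W}{N}=\frac{\ln q+r\gamma}{1+r(D+1)}\le\frac{\gamma+k\ln q/(D-k)}{D+1}.\qquad\square$$

### 3.3. Transformation

**Construction 5.**

*Input:* An instance of GAP-TESTS$(\eta,C)$, an $(N,W)$-amplifier, and a rational $\delta\in(0,1/q)$.

*Output:* A network in $\mathcal N(q,k,D)$ with all entries at least $\delta$.

(i) For each variable, create a root that is uniform on $\{0,1\}$.

(ii) For each test, create a formula of deterministic gates with at most two inputs each. Its output node is $0$ if the test passes and $1$ otherwise. Feed the variables to the formulas through binary trees of copy nodes. All these nodes read a nonzero parent as true.

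(Steps (i) and (ii) create at most $Km$ nodes, where $K$ depends only on $C$. Each of these nodes is an ancestor of, or equal to, at most $C$ output nodes.)

(iii) Make each output node the root of its own copy of the amplifier.

(The network now has $n\le(K+N)m$ nodes.)

(iv) Replace every table entry $p$ by $(1-q\delta)p+\delta$. We call $p$ the *original* entry.

**Proof of Theorem 2.** Choose $\eta>0$ with $b^{1-\eta}>c$. This fixes $C$ and $K$. By Lemma 4 there is an amplifier with $W\ge2$ and
$$2^{-K-1}c^{-K-N}>(W/2)^{-(1-\eta)}. \tag{2}$$
Let $p_0$ be its smallest positive entry. Choose $\delta$ so small that
$$\delta\le W^{-C},\qquad(1+\delta/p_0)^N\le2,\qquad(1-q\delta)^{K+N}\ge\tfrac12 .$$
All of these are constants, so Construction 5 takes polynomial time.

Suppose the instance is satisfiable. Give the roots a satisfying assignment, evaluate the gates, and set all amplifier nodes to $0$. The original entries have product at least $2^{-Km}$. Thus
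$$\mathrm{OPT}\ge2^{-Km}(1-q\delta)^n\ge2^{-(K+1)m}. \tag{3}$$

Now suppose that no assignment passes more than $\eta m$ tests, and fix any $x$. Call a node *faulty* if the original entry selected by $x$ is zero, and let $f$ be the number of faulty nodes. Each contributes a factor $\delta$ to $P(x)$.

Call a test *clean* if there is no faulty node among its output, the ancestors of its output, and its amplifier. At most $Cf$ tests are not clean. The output of a clean test correctly reports the result of that test on the values of the roots. So at least $(1-\eta)m-Cf$ clean tests have output $1$.

For each such test, the $N$ non-root nodes of its amplifier contribute a factor of at most $(1+\delta/p_0)^N/W\le2/W$. All remaining factors are at most $1$. Therefore
$$P(x)\le\delta^f\,(W/2)^{Cf-(1-\eta)m}\le(W/2)^{-(1-\eta)m}. \tag{4}$$

Fix a rational $\theta$ strictly between the two sides of (2). By (3) and (4), an algorithm with ratio bound $c^n$ returns an assignment of probability greater than $\theta^m$ exactly in the satisfiable case. $\square$

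We now read off the upper bounds on $\alpha$ in Theorem 1. Put $\mu=q(1-q^{-k})$. Bernoulli's inequality and $k\le q^{k-1}$ give $(\mu/q)^k\ge1-1/q$, which says that $(q-1)\mu^{-k}\le q-\mu$. Hence
$$(q-1)\sum_{i=1}^k\mu^{-i}=\frac{(q-1)(1-\mu^{-k})}{\mu-1}\ge1,$$
and so $\lambda\ge\mu$. Thus $b_1\ge qe^{-k\gamma/D}$, which gives the hardness in (a) and (c). The value $b_2$ gives the hardness in (b). When $q=k=D=2$, we have $b_1=\lambda=(1+\sqrt5)/2$, as required in (d).

## 4. Approximation with bounded out-degree

Let $M_v$ be the largest entry in the table of $v$. Fix an assignment $t_v$ to the parents of $v$ under which this entry occurs, and call it the *target* of $v$. Define the *saving* of $x$ as
$$s(x)=\sum_v\ln\frac{qP_v(x)}{M_v}.$$
Since $\mathrm{OPT}\le\prod_vM_v$, we have
$$\mathrm{OPT}/P(x)\le q^ne^{-s(x)}. \tag{5}$$
A greedy choice contributes a nonnegative term to $s(x)$. It contributes $\ln q$ if the parents are at the target. Our algorithms steer toward targets with the following rule.

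**Lemma 6.** *Let $p$ be a distribution on $q$ values, and let $w$ be a positive function on these values with average at most $1$. A value $a$ that maximizes $p(a)/w(a)$ satisfies $qp(a)\ge w(a)$.*

**Proof.** Otherwise $qp(a')<w(a')$ for every $a'$, and summing gives $q<q$. $\square$

**Theorem 7.** *Let $k_v$ and $d_v$ be the in-degree and out-degree of $v$, and let $\Lambda>\max_vd_v$ be an integer. In deterministic time polynomial in $\Lambda$ and the size of the network, one can find $x$ with*
$$s(x)\ge-\frac1\Lambda\sum_v\ln E_v,\qquad\text{where } E_v=1-q^{-k_v}\big(1-q^{d_v-\Lambda}\big).$$

**Proof.** Define a function $F_v$ of the parents of $v$ by setting $F_v=q^{d_v-\Lambda}$ at $t_v$ and $F_v=1$ elsewhere. Assign the nodes in topological order. At each moment, let $h_v$ be the average of $F_v$ over all values of the unassigned parents of $v$. Initially $h_v=E_v$, and finally $h_v=F_v(x)$.

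Suppose $u$ is the next node, and let $p$ be its distribution given its parents. For a child $v$ of $u$, let $r_v(a)$ be the factor by which $h_v$ changes if $u$ receives the value $a$. The function $r_v$ is positive and has average $1$, so $r_v(a)\le q$. Put
$$w_u(a)=\prod_{v\text{ child of }u}r_v(a)^{1/\Lambda}.$$
Then $w_u(a)\le q^{d_u/\Lambda}$. The arithmetic–geometric mean inequality gives
$$w_u(a)\le\frac{\Lambda-d_u+\sum_vr_v(a)}{\Lambda},$$
so $w_u$ has average at most $1$.

Choose $x_u$ to maximize $p(a)/w_u(a)$. This can be done exactly by comparing $\Lambda$th powers, which are rational. We claim that
$$\frac{qP_u(x)}{w_u(x_u)}\ge M_u\,F_u(x)^{-1/\Lambda}. \tag{6}$$
If the parents of $u$ are not at $t_u$, the right side is at most $1$, and Lemma 6 applies. If they are at $t_u$, some value has probability $M_u$. The maximum is then at least $M_uq^{1-d_u/\Lambda}$, which equals the right side.

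The changes in each $h_v$ telescope, so
$$\prod_uw_u(x_u)=\prod_v\big(F_v(x)/E_v\big)^{1/\Lambda}.$$
Multiplying (6) over all $u$ now gives $e^{s(x)}\ge\prod_vE_v^{-1/\Lambda}$. $\square$

For a network in $\mathcal N(q,k,D)$, take $\Lambda=D+1$. Then $E_v\le1-q^{-k_v}/2$, so
$$s(x)\ge\frac1{2(D+1)}\sum_vq^{-k_v}. \tag{7}$$
Together with (5), this completes Theorem 1(a).

For (b), note that $q^d/(d+1)$ is nondecreasing on the integers $d\ge0$. Hence $q^{d_v-D-1}\le(d_v+1)/(q(D+1))$. The average of $d_v$ equals the average of $k_v$, so it is at most $k$. By concavity of the logarithm,
$$\frac{s(x)}n\ge-\frac1{D+1}\ln\Big(1-q^{-k}+\frac{(k+1)q^{-k-1}}{D+1}\Big)=\frac\gamma D-O(D^{-2}).$$

For (d), take $\Lambda=4$. Then $E_v\le13/16$, and the base is $2(13/16)^{1/4}=13^{1/4}$.

## 5. Approximation with large domains

When $q$ is large, the saving of Section 4 can be improved by a factor of about $k$. The following theorem completes the proof of Theorem 1(c).

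**Theorem 8.** *Fix $2\le k\le D$. For each sufficiently large $q$, a deterministic polynomial-time algorithm finds, on every network in $\mathcal N(q,k,D)$, an assignment with*
$$s(x)\ge(1-O(1/q))\,\frac{k}{D}\,q^{-k}\,n .$$
*The implied constant depends only on $k$ and $D$.*

Assume $q\ge D+4$ and fix a topological order. The words *first* and *last* refer to this order. Call a node that has children *tight* if it is the last parent of its first child, and *loose* otherwise. We give one procedure that profits from tight nodes and one that profits from loose nodes.

Both procedures use the same accounting. They select a set $T$ of nodes. A node $v\in T$ is *live* while it is unassigned and its assigned parents agree with $t_v$. A live node with $j$ unassigned parents holds a *credit* $c_j\ge0$, and all other nodes hold no credit. We make each choice so that the saving accumulated so far, plus the total credit, does not decrease. No credit remains at the end, so $s(x)$ is at least the initial credit.

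Suppose that the children of the next node $u$ hold total credit $S$, and would hold $S(a)$ if $u$ received the value $a$. If $u$ holds no credit itself, it suffices to check that
$$\sum_a\big(1-e^{-S(a)}\big)\ge qS. \tag{8}$$
Indeed, (8) implies that $e^{-S(a)}$ has average at most $1-S\le e^{-S}$. Lemma 6, with $w(a)=e^{S-S(a)}$, then supplies a value whose saving is at least $S-S(a)$. We treat these weights as exact real numbers for now, and round them at the end of the section.

**Lemma 9.** *If there are $\tau$ tight nodes, one can find $x$ with $s(x)\ge\tau(1-\varepsilon)^kq^{-k}$, where $\varepsilon=(D+3)/q$.*

**Proof.** Let $T$ consist of the first children of the tight nodes. It has $\tau$ members, and their last parents are distinct. Put
$$c_0=\ln q-1,\qquad c_j=\big((1-\varepsilon)/q\big)^j\quad(j\ge1).$$
The initial credit is at least $\tau c_k$.

Consider the step at $u$. Every live child of $u$ has an unassigned parent, so $S\le D/q\le1$. If $u$ holds the credit $c_0$, choose greedily. This saves $\ln q\ge c_0+S$, which is enough.

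Otherwise, write $S=\sum_aS_a$, where $S_a$ is the present credit of the live children whose targets require $u=a$. We prove (8) by showing that $1-e^{-S(a)}\ge qS_a$ for each $a$.

If none of these children has $u$ as its last parent, then $S(a)=qS_a/(1-\varepsilon)$ and $S(a)\le D/q\le\varepsilon$. Therefore
$$1-e^{-S(a)}\ge S(a)(1-S(a))\ge qS_a.$$
In the remaining case, exactly one of them has $u$ as its last parent. Then $S(a)\ge c_0$, and
$$qS_a\le(1-\varepsilon)(1+D/q)\le1-3/q\le1-e^{-c_0}\le1-e^{-S(a)}.\qquad\square$$

**Lemma 10.** *If there are $\ell$ loose nodes, one can find $x$ with $s(x)\ge\ell\,q^{1-k}/A$, where $A=2^kk(k+1)(D+1)$.*

**Proof.** The *family* of a node consists of the node and its parents. The loose nodes have at least $\ell/k$ distinct first children. Each family meets at most $(k+1)(D+1)$ families, counting itself. So we can greedily select, among these first children, a set $T$ with pairwise disjoint families and
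$$|T|\ge\frac{\ell}{k(k+1)(D+1)}.$$

For $v\in T$, let $u$ be a loose node whose first child is $v$, and let $y$ be the last parent of $v$. Then $u$ precedes $y$, and every child of $u$ follows $y$. In particular, $u$ and $y$ are not adjacent. Move $u$ to the position immediately after $y$, and do this for all $v\in T$.

The new order is topological, because nodes only move later and each moved node still precedes all its children. Since the families are disjoint, the last two parents of each $v\in T$ are now its nodes $y$ and $u$, and these are consecutive. We assign the pair in a single step. At that time all parents of both are assigned, so both distributions are known.

Put $c_0=\ln q$ and $c_j=\frac12(2q)^{1-j}$ for $j\ge2$. The credit $c_1$ is never needed. Each step concerns at most one member $v$ of $T$. If it concerns no live member, choose greedily. Otherwise there are three cases.

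1. *The step assigns a parent of $v$, and $j\ge3$ parents are unassigned.* Then (8) holds, since $1-e^{-c_{j-1}}\ge c_{j-1}/2=qc_j$.

2. *The step assigns the pair $y,u$.* Here $v$ holds $c_2=1/(4q)$. If both target values have probability at least $1/(2q)$, choose them. The saving is at least $-\ln4$ and the new credit is $\ln q$, which suffices because $q\ge6$. If one target value has smaller probability, some other value of that node has probability at least
$$\frac{1-1/(2q)}{q-1}\ge\frac1q\Big(1+\frac1{2q}\Big).$$
Greedy choices at both nodes then save at least $\ln(1+1/(2q))\ge c_2$.

3. *The step assigns $v$.* A greedy choice saves $\ln q=c_0$.

Hence $s(x)\ge|T|c_k\ge\ell q^{1-k}/A$. $\square$

**Proof of Theorem 8.** Let $Z$ be the number of nodes with fewer than $k$ parents. If $Z\ge An/q$, then (7) gives a saving of at least $nq^{-k}$. If $\ell\ge An/q$, Lemma 10 gives the same. Either is enough, because $k\le D$.

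Otherwise the network has at least $k(n-Z)$ edges, so at least $k(n-Z)/D$ nodes have children. It follows that
$$\tau\ge\frac{k(n-Z)}D-\ell\ge(1-O(1/q))\frac{kn}D,$$
and Lemma 9 gives the required saving.

Finally, the weights $e^{S-S(a)}$ come from a finite set that depends only on $q$, $k$ and $D$. Replace them by fixed rationals with relative error at most $q^{-k-1}$. The procedures then run in polynomial time and lose $O(q^{-k-1})$ per node, which the error term absorbs. $\square$

## 6. Additional results and concluding remarks

### 6.1. Unbounded out-degree

Without a bound on the out-degree, the greedy ratio can be improved by a polynomial factor and, under the Exponential Time Hypothesis (ETH), by no more. The hardness here is just the construction of [1] with more penalty nodes. We record it for comparison with Theorem 1.

**Theorem 11.** *Fix $q$. For each integer $0\le g\le n$, ratio bound $q^{n-g}$ is achievable in time $q^g$ times a polynomial. Even for in-degree two, ratio bound $q^{n-n^\varepsilon}$ is NP-hard for each $\varepsilon\in(0,1)$. Under ETH, no polynomial-time algorithm achieves $q^{n-g(n)}$ for in-degree two if $g(n)/\log n\to\infty$.*

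**Proof.** Find by enumeration the most probable assignment to the first $g$ nodes of a topological order. Its probability $p$ is at least $\mathrm{OPT}$, and a greedy completion has probability at least $pq^{-(n-g)}$.

Given a 3SAT formula with $m$ clauses and $\nu$ variables, build $n_0=O(m)$ roots and gates whose output is $0$ exactly on satisfying assignments. Attach $n-n_0$ penalty nodes to the output. The optimum is $2^{-\nu}$ if the formula is satisfiable, and $2^{-\nu}q^{-(n-n_0)}$ otherwise. So ratio bound $q^{n-g}$ decides the formula whenever $g>n_0$.

For the NP-hardness, take $n=\lceil(n_0+1)^{1/\varepsilon}\rceil$. For the last claim, take $n=\lceil2^{\kappa m}\rceil$ with any fixed $\kappa>0$. Then $g(n)>n_0$ for large $m$, so 3SAT is solved in time $2^{O(\kappa m)}$ for every $\kappa>0$. This contradicts ETH by the sparsification lemma [8]. $\square$

### 6.2. A prescribed lower bound on the probabilities

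In Theorem 2 the degrees are prescribed and $\delta$ depends on $c$. If instead $\delta$ is prescribed and the degrees may depend on $c$, the threshold can be found exactly.

**Theorem 12.** *Fix a rational $\delta\in(0,1/q)$ and put $M=1-(q-1)\delta$. On networks whose entries are all at least $\delta$, the greedy algorithm has ratio bound $(qM)^n$. For every $1\le c<qM$, ratio bound $c^n$ is NP-hard on such networks, with degrees bounded in terms of $q$, $\delta$ and $c$.*

**Proof.** The first claim follows from $\mathrm{OPT}\le M^n$.

For the second, take an instance of GAP-TESTS$(\eta,C)$ with $\nu\le Cm$ variables. Create a uniform root for each variable, reading nonzero values as true. For each test, create $r$ leaves whose parents are the variables of the test. A leaf has distribution $(M,\delta,\dots,\delta)$ if its test passes, and is uniform otherwise.

In the satisfiable case, $\mathrm{OPT}=q^{-\nu}M^{rm}$. In the other case it is smaller by a factor of at least $(qM)^{(1-\eta)rm}$. Since $n\le(C+r)m$, this factor exceeds $c^n$ if we first choose $\eta$ small and then $r$ large. $\square$

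### 6.3. Randomized approximation

The reduction for Theorem 2 accepts only after evaluating the probability of a returned assignment, so it never accepts an unsatisfiable instance. As in [1], a randomized polynomial-time algorithm that met an excluded ratio with constant probability would therefore imply $\mathrm{RP}=\mathrm{NP}$. Assuming $\mathrm{RP}\ne\mathrm{NP}$, Theorem 1 holds unchanged when randomized algorithms are allowed in the definition of $\beta$.

### 6.4. Concluding remarks

Assuming $\mathrm P\ne\mathrm{NP}$, the quantity $\alpha D/\gamma$ tends to $1$ as the out-degree grows, and to $k$ as the domain grows. The gap of order $k$ in Theorem 1(a) thus reflects two different behaviours of the problem, and each amplifier of Lemma 4 is asymptotically optimal in one of them.

We have not determined the transition between these regimes, nor the exact value of $\beta$ for any fixed triple $(q,k,D)$. In particular, it remains open whether the golden ratio is the exact base for binary networks of degree two.
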